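# Almost-Sure Parity Games Against Randomized Opponents With Limited Memory: Decidable for Two States, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based parity games on finite graphs in which the environment is an unknown, partially informed *probabilistic* machine with $k$ memory states. The system may randomize and use unbounded memory. It observes all states and actions, but not the machine's memory or transition probabilities. We determine, for every $k$ and every set of priorities, whether it is decidable that a given player can win with probability one. For $k\le2$, the problem is decidable for both players and all parity objectives. For every fixed $k\ge3$, it is undecidable for the system exactly when the priorities contain the pattern odd < even < odd, and for the environment exactly when they contain the pattern even < odd. In particular, synthesis for Büchi and GR(1) objectives is decidable for every $k$. The algorithm for two states is complete even though the system may need infinite memory. The lower bound for three states encodes Hilbert's tenth problem in the unknown probabilities.

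## 1 Introduction

In reactive synthesis, a controller is obtained as a winning strategy in a game against its environment. The classical game lets the environment see everything and behave in arbitrarily complicated ways. Many reasonable specifications are then unrealizable. For example, a robot cannot cross a room against a person who anticipates and blocks each of its moves.

One remedy is to bound the complexity of the environment while assuming nothing about its goals. Kupferman, Lustig, Vardi and Yannakakis [10] restrict it to machines with $k$ states. Raju, Ehlers and Topcu [12] also hide part of the game state from it. The controller must then succeed against every small machine, without being told which one it faces.

The machines in these works are deterministic. Indeed, [12] explicitly assumes that the environment receives no stimulus from outside the model. People and physical devices rarely satisfy this assumption, and a controller that relies on it may be defeated by a single coin toss.

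In this paper, we model the outside stimulus as randomness: the environment is a probabilistic machine with $k$ states. This removes both reasons why the deterministic problem is decidable. There is now a continuum of possible machines, and even a known machine has a memory state that cannot be computed from the play. We determine exactly when decidability survives.

### Results, outline and related work.

Player $F$ is the full-information system and player $P$ is the partial-information environment. Player $F$ wins a play if the least priority seen infinitely often is even. Let $\sigma$ range over all randomized strategies of $F$, and $\theta$ over the randomized $k$-memory strategies of $P$. The almost-sure versions of the two problems of [12] are

$$\mathrm{WIN}_F=\{G\mid \exists\sigma\,\forall\theta:\ \Pr^{\sigma,\theta}(F\text{ wins})=1\},$$
$$\mathrm{WIN}_P=\{G\mid \exists\theta\,\forall\sigma:\ \Pr^{\sigma,\theta}(F\text{ wins})=0\}.$$

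**Theorem 1.** *Fix $k\ge1$ and a finite set $I$ of allowed priorities.*

1. *If $k\ge3$ and $I$ contains $i<j<l$ with $i,l$ odd and $j$ even, then $\mathrm{WIN}_F$ is undecidable. Otherwise it is in 2EXPTIME.*
2. *If $k\ge3$ and $I$ contains $i<j$ with $i$ even and $j$ odd, then $\mathrm{WIN}_P$ is undecidable. Otherwise it is in EXPTIME.*

**Table 1.** Almost-sure winning when $P$ is randomized. The time bounds are upper bounds only.

| Memory of $P$ | Objective of $F$ | $\mathrm{WIN}_P$ | $\mathrm{WIN}_F$ |
|---|---|---|---|
| $k\le2$ | any parity objective | EXPTIME | 2EXPTIME |
| $k\ge3$ | reachability, safety, co-Büchi | EXPTIME | 2EXPTIME |
| $k\ge3$ | Büchi, priorities $\{0,1,2\}$ | undecidable | 2EXPTIME |
| $k\ge3$ | priorities $\{1,2,3\}$ or more | undecidable | undecidable |

For deterministic machines with a fixed $k$, $\mathrm{WIN}_P$ is a finite search and is NP-complete [12]. With randomization, no algorithm decides whether a winning three-state machine exists.

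We outline the proofs. To make progress, $F$ may have to act on a guess about the memory of $P$. It can afford infinitely many guesses if their error probabilities are summable. With two memory states, we show that arbitrarily reliable guesses come from just two kinds of short cycles. Both kinds are recognized by comparing monomials in the unknown probabilities. The continuum of opponents therefore falls into finitely many semialgebraic classes. Moreover, countably many plans cover all opponents, and $F$ wins by trying these plans at random.

A third memory state allows the game to add two weights while keeping another weight for comparison. If the probabilities of $P$ violate a prescribed inequality, however slightly, $F$ can amplify the violation into reliable guesses. A loop in the arena expresses infinitely many inequalities at once. These force one parameter to be an integer power of another, which suffices to encode Diophantine equations.

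**Related work.** For deterministic bounded environments, a doubly exponential algorithm is given in [10] and PSPACE lower bounds in [12, 13]. Asta and Avni [1] study opponents drawn from an explicit finite list. Forcing an opponent to use up its memory, as our audits do, is an idea from [12, 13].

Multi-environment Markov decision processes [14, 5] have finitely many possible environments and no changing hidden state. There, almost-sure winning depends only on which transitions have positive probability, and finite memory suffices [5]. Our outer fixed point follows the scheme of [5], which tries candidate strategies inside a common safe region. A similar scheme appears in [13]. Parametric models [16] have a continuum of environments, but their states are visible.

For partially observable Markov decision processes with known probabilities, qualitative parity problems are undecidable in general [2] and decidable for finite-memory controllers [4]. The value-1 problem for probabilistic automata is undecidable [9], even when the positive probabilities are left unspecified [7]. These results suggest undecidability for large $k$, but do not locate the boundary. We borrow from them, and ultimately from Freivalds [8], the amplification of an inequality by repetition along two hidden tracks. Boundedness of ratios of weighted automata is studied in [6], and our leaky cycles resemble the ambiguity patterns of Weber and Seidl [15].

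## 2 Definitions

### Arenas.

Following [12], an *arena* is a tuple $\langle V,\Sigma_P,\Sigma_F,\Delta,v_0\rangle$. It has a finite state set $V\subseteq V^{public}\times V^{private}$, finite action sets $\Sigma_P,\Sigma_F$, a transition function $\Delta:V\times\Sigma_P\times\Sigma_F\to V$, and an initial state $v_0$. We write $pub(v)$ for the public component of $v$. Whatever $P$ sees of the actions of $F$ is recorded there.

In each step, $P$ chooses an action $a$ and then $F$ chooses a response $b$. The triple $e=(v,a,b)$ is an *edge* from $v$ to $\Delta(v,a,b)$. A *subarena* is a set $U\subseteq V$ in which, at every state, every action of $P$ has a response that stays in $U$.

### Strategies.

Let $M=\{1,\dots,k\}$. A strategy $\theta$ of $P$ maps each element of $V^{public}\times M$ to a probability distribution on $\Sigma_P\times M$. The probabilities are arbitrary reals, and the initial memory is $1$. The *support* of $\theta$ is the set of its positive entries.

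A strategy $\sigma$ of $F$ maps the path played so far and the current action of $P$ to a distribution on $\Sigma_F$. By Kuhn's theorem, we may also describe it using private random choices. It is *inside* a subarena $U$ if it only uses responses that stay in $U$. Its continuation after a path $h$ is $\sigma_h$.

### Plays and Outcomes.

A *play* is an infinite path. Two strategies, a state $v$ and a memory $m$ induce a probability measure $\Pr^{\sigma,\theta}_{v,m}$.

For an edge $e=(v,a,b)$, define the matrix $\theta_e(m,m')=\theta(pub(v),m)(a,m')$. For a finite path $w$, let $\theta_w$ be the product of these matrices. For $B\subseteq M$, put
$$B\cdot w=\{m'\mid\theta_w(m,m')>0\text{ for some }m\in B\}.$$
The pair $(v,m)$ *reaches* $(v',m')$ *inside* $U$ if some path $w$ from $v$ to $v'$ in $U$ has $\theta_w(m,m')>0$.

### Objectives and Games.

A *game* is an arena with a priority function $V\to\mathbb N$. Büchi objectives for $F$ use the priorities $\{0,1\}$, and co-Büchi objectives use $\{1,2\}$. Both express reachability and safety by means of absorbing states. A GR(1) objective, which is an implication between two conjunctions of Büchi objectives, reduces to $\{0,1,2\}$ by adding two counters to the private state.

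### Plans.

A *plan* is a strategy of $F$ from a given state that may *give up* after one or more steps. We require that every play on which it can run forever is won by $F$.

Let $\Pi$ be a countable set of plans, such that some plan starts wherever another can give up. The strategy $\sigma_\Pi$ draws a plan starting at the current state, using a fixed distribution with full support. It follows this plan until it gives up, and then draws again.

**Lemma 2.** *Fix $\theta$. Suppose that, from every pair $(v,m)$ at which $\sigma_\Pi$ can draw against $\theta$, some plan has positive probability of running forever or visiting priority $0$. Then $\sigma_\Pi$ wins almost surely against $\theta$.*

*Proof.* There are finitely many pairs. Hence each draw has one of the two outcomes with conditional probability at least some fixed positive number. Almost surely, either a plan runs forever or priority $0$ is visited infinitely often. ∎

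## 3 Partial-information player with at most two memory states

This section proves the upper bounds of Theorem 1. The same argument covers every $k$ for the restricted sets of priorities. We first fix $\theta$ and describe a finite witness that $F$ can win with positive probability.

A *position* is a pair $(v,B)$ with $\emptyset\ne B\subseteq M$. It represents the assumption that the memory of $P$ lies in $B$. A set $X$ of positions is *closed* if every $(v,B)\in X$ satisfies two conditions:

- $(v,B')\in X$ for all nonempty $B'\subseteq B$.
- Every action $a$ that has positive probability at $v$ from some $m\in B$ has a response $b$ such that $(\Delta(v,a,b),B\cdot(v,a,b))\in X$.

An *$X$-path* from $(v,B)$ is a path along which all the updated positions lie in $X$.

For $k=2$, write $\bar m$ for the memory state other than $m$. The *comparison graph* of $X$ has the nodes $(v,m)$ with $(v,M)\in X$. An edge $e$ from $v$ to $v'$ gives an arc $(v,m)\to(v',m')$ if
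$$\theta_e(m,m')>0,\qquad\theta_e(\bar m,\bar m')>0,\qquad\theta_e(m,\bar m')=0.$$
The *weight* of the arc is $\theta_e(m,m')/\theta_e(\bar m,\bar m')$. The arc is *leaky* if $\theta_e(\bar m,m')>0$. Weights multiply along walks, and a walk is leaky if one of its arcs is.

A node is *confirmable* if it lies on a closed walk of length at most $2|V|$ that has weight greater than $1$, or is leaky and has weight $1$. Many repetitions of such a walk are strong evidence that the memory is $m$. For $k\ne2$, nothing is confirmable.

The *progress graph* of $X$ has the nodes $(v,B,m)$ with $(v,B)\in X$ and $m\in B$. It has two kinds of arcs between these nodes:

- a *step* $(v,B,m)\to(v',B\cdot e,m')$, for each edge $e$ from $v$ to $v'$ with $\theta_e(m,m')>0$;
- a *jump* $(v,M,m)\to(v,\{m\},m)$, for each confirmable $(v,m)$.

For even $d$, a closed set $X$ is a *$d$-certificate* if all its states have priority at least $d$, and every node of its progress graph can reach priority $d$. A pair $(v,m)$ is *certified in $U$* if $(v,\{m\})$ belongs to a certificate whose states all lie in $U$.

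**Lemma 3.** *Let $U$ be a subarena and $d$ be even. Assume that $k\le2$ or that no priority exceeds $d$. Suppose that some strategy inside $U$, played against $\theta$ from $(v,m)$, makes $d$ the least recurring priority with positive probability. Then $(v,m)$ reaches inside $U$ a pair certified in $U$.*

*Proof.* See Appendix. ∎

The converse holds with one countable set of plans for all opponents.

**Lemma 4.** *For every $k$ and subarena $U$, there is a countable set $\Pi_U$ of plans inside $U$ with the following property. For every $\theta$, if $(v,m)$ reaches inside $U$ a pair certified in $U$, then some plan of $\Pi_U$ runs forever from $(v,m)$ with positive probability.*

*Proof.* See Appendix. ∎

A strategy $\theta$ has $n=k^2|V^{public}||\Sigma_P|$ entries. Its *profile* consists of its support and, if $k=2$, the signs of all differences of two monomials of degree at most $2|V|$ in these entries. The profile determines reachability and all certificates.

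**Lemma 5.** *Given $U$, one can list all realizable profiles, with the pairs certified in $U$ for each, in time polynomial in $(2|V|)^{n^2}$ and $|\Sigma_F|$.*

*Proof.* The realizable sign conditions of $s$ integer polynomials of degree at most $D$ in $n$ variables can be listed in time $(sD)^{O(n)}$, times a polynomial in the coefficient length [3, Chapter 13]. Apply this to the entries, the equations saying that they form distributions, and the at most $(2|V|+1)^{2n}$ differences of monomials.

Given a profile and $X$, find the confirmable nodes by dynamic programming over the endpoints, the length and the two monomials of a walk. Every requirement on a position of a certificate is monotone in $X$. So the largest $d$-certificate in $U$ is obtained by repeatedly deleting positions that violate a requirement. ∎

### $\mathrm{WIN}_P$ is decidable.

**Corollary 6.** *If $k\le2$, or if the priorities lie in $\{1,2\}$ and $k$ is given in unary, then $\mathrm{WIN}_P$ is in EXPTIME.*

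*Proof.* By Lemmas 3 and 4 with $U=V$, player $F$ can win against $\theta$ with positive probability exactly when $(v_0,1)$ reaches a certified pair. Use Lemma 5 to search for a profile where this fails. ∎

### $\mathrm{WIN}_F$ is decidable.

Now $F$ needs one strategy for all $\theta$. We extend the private state by a set $B_S\subseteq M$ for every possible support $S$. Initially $B_S=\{1\}$, and an edge $e$ updates it to $B_S\cdot e$, computed with the support $S$. This *knowledge arena* describes the same game. It has at most $|V|2^{k2^n}$ states, and $n$ is unchanged.

A pair $(\theta,m)$ is *compatible* with a knowledge state $x$ if $m\in B_S$, where $S$ is the support of $\theta$. Moves of positive probability preserve compatibility. Let $W$ be the set of knowledge states from which a single strategy wins almost surely against all compatible pairs.

A subarena $U$ is *viable* if every $x\in U$ satisfies the following condition:

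> (V) For every compatible $(\theta,m)$, the pair $(x,m)$ reaches inside $U$ either priority $0$ or a pair certified in $U$.

**Lemma 7.** *If $k\le2$ or the priorities lie in $\{0,1,2\}$, then $W$ is the largest viable subarena.*

*Proof.* Let $U$ be viable. For each nonempty finite path in $U$, add to $\Pi_U$ the plan that follows the path while $P$ cooperates and then gives up, always staying in $U$. By (V) and Lemmas 2 and 4, drawing from these plans wins almost surely against all compatible pairs. Hence $U\subseteq W$.

Next, let $\sigma$ witness $x\in W$. Let $b$ be a response to $a$ that $\sigma$ uses with positive probability, and let $x'$ be the resulting state. Every pair compatible with $x'$ arises with positive probability from a pair compatible with $x$. So the continuation of $\sigma$ witnesses $x'\in W$. Thus $W$ is a subarena, and $\sigma$ can be taken inside $W$.

Against a compatible $(\theta,m)$, some even $d$ is the least recurring priority with positive probability. If $d=0$, then priority $0$ is reachable. Otherwise Lemma 3 applies. Hence $W$ is viable. ∎

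**Corollary 8.** *If $k\le2$, or if the priorities lie in $\{0,1,2\}$ and $k$ is given in unary, then $\mathrm{WIN}_F$ is in 2EXPTIME.*

*Proof.* Start with $U$ equal to the whole knowledge arena. Delete the states that violate (V), then delete states until the largest remaining subarena is left, and repeat. Condition (V) is monotone in $U$, so no state of $W$ is deleted. The final set is viable and therefore equals $W$. There are doubly exponentially many iterations, each taking doubly exponential time by Lemma 5. ∎

## 4 Partial-information player with three or more memory states

We first isolate an undecidable problem about real numbers, and then build an arena in which $P$ has to solve it.

A *trinomial system* has finitely many variables ranging over $(0,1]$, and finitely many constraints of the form
$$\forall n\ge0:\quad\mu_1\nu_1^n\ \bowtie\ \tfrac12\mu_2\nu_2^n+\tfrac12\mu_3\nu_3^n.\tag{1}$$
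Here $n$ is an integer, $\bowtie$ is $\le$ or $\ge$, and each $\mu_i,\nu_i$ is a possibly empty product of variables. We also allow $\mu_i=0$. An equation abbreviates two constraints. Every system contains a variable $h$ and the two *anchor equations*
$$h=\tfrac12\cdot1+\tfrac12\cdot0,\qquad h=\tfrac12\cdot0+\tfrac12\cdot1.$$

**Lemma 9.** *Satisfiability of trinomial systems is undecidable.*

*Proof.* It is undecidable whether an integer polynomial $D$ has a zero in positive integers [11]. Let $D^+$ be $D$ with each coefficient replaced by its absolute value, and put $E(y)=\sum_iy_i^2\,\partial_iD^+(y)$. Consider the following conditions on positive reals:

- (a) $\lambda=1+t$, $r=1+\lambda$, and $q_i=1+ty_i$ for all $i$;
- (b) $2tE(y)<1$ and $-1<2D(y)<1$;
- (c) $(q_i-\lambda^n)(q_i-\lambda^{n+1})\ge0$ for all $i$ and all $n\ge0$.

Under (a), condition (c) says that $q_i=\lambda^{n_i}$ for a positive integer $n_i$. Then $y_i=\sum_{j<n_i}\lambda^j$, so
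$$n_i\le y_i\le n_iq_i\le n_i+ty_i^2.$$
The mean value theorem gives $|D(y)-D(n_1,n_2,\dots)|\le tE(y)$. By (b), the integer $D(n_1,n_2,\dots)$ is zero. Conversely, a zero of $D$ yields a solution for every small enough $t$, since $y_i\to n_i$ as $t\to0$.

Using positive slack and auxiliary variables, rewrite (a) and (b) as equations of the forms $x=1$, $x_1+x_2=x_3$ and $x_1x_2=x_3$. Introduce a scale variable $z$, and replace every variable $x$ by $x'=zx$. For any solution, a small enough $z$ puts all these values in $(0,1]$. The equations become
$$x'=z,\qquad hx_3'=\tfrac12x_1'+\tfrac12x_2',\qquad x_1'x_2'=zx_3'.$$
They have the form (1), since $\mu=\frac12\mu+\frac12\mu$. Condition (c) reads $q_ir\lambda^n\le q_i^2+\lambda^{2n+1}$. Multiplying by $z^{2n+2}/2$ gives
$$hq_i'r'(\lambda'z)^n\le\tfrac12q_i'^2(z^2)^n+\tfrac12\lambda'z(\lambda'^2)^n,$$
which also has the form (1). ∎

### The arena.

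Fix $k\ge3$ and a trinomial system. Let $\Sigma_P=M\cup\{go\}$. The public states are $ask$ and the *operations* below. At an operation, any action other than $go$ is a *stop*.

| Operation | Intended behavior |
|---|---|
| $set_i$, for $i\in M$ | Go, and set the memory to $i$. |
| $swap_i$, for $i\le3$ | Go, and exchange memory states $1$ and $i$. |
| $split$ | Go. Memory $2$ becomes $2$ or $3$. |
| $merge$ | Go. Memory $3$ becomes $2$. |
| $zero$ | Stop if the memory is $1$. |
| $mul_x$, for each variable $x$ | If the memory is $1$, either stop, or go and keep it. |

In all unlisted cases, the intended behavior is to go and keep the memory. At $ask$, it is to announce the memory. After a stop or an $ask$, the memory is unconstrained.

A strategy is *faithful* if, after renaming its memory states, it behaves as intended with probability one. A faithful strategy assigns to each variable $x$ the probability of $go$ at $mul_x$ from memory $1$. We write $s$ for the probability that $split$ keeps memory $2$.

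The private state is a program counter for the routines below. Auxiliary states have public component $set_1$ and ignore the action of $P$. States have priority $3$ unless stated otherwise.

**Opening.** For each variable $x$, repeat $set_1,mul_x$ until $P$ plays $go$ at $mul_x$. Then repeat $set_2,split,ask$ until both $2$ and $3$ have been announced. All these states have priority $2$. The play then moves to a *hub*, where $F$ chooses an audit or a test.

**Audits.** An audit runs $set_i,ask$, or $set_i,o,ask$ for an operation $o$. It ends early at a stop. If the actions of $P$ contradict the intended behavior, then $P$ is *caught* and the play enters an absorbing state of priority $2$. Otherwise it returns to the hub.

**Tests.** There is one test for each constraint (1). To *multiply track $i$ by $\mu$*, run $swap_i$, then $mul_x$ for each factor $x$ of $\mu$ (or $zero$ if $\mu=0$), and then $swap_i$. A *block with exponent $n$* consists of:

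1. $split$;
2. multiplying track $i$ by $\mu_i$, for $i=1,2,3$;
3. $n$ iterations of a loop that multiplies track $i$ by $\nu_i$, for $i=1,2,3$;
4. $merge$.

The test runs $set_2,split,swap_3$, then any number of blocks, and finally $ask$. Player $F$ decides when each loop ends, so the arena is finite. Any stop returns the play to the hub.

The final $ask$ yields a *verdict*. It is *right* if $P$ announces $1$ and $\bowtie$ is $\le$, or if $P$ announces $2$ and $\bowtie$ is $\ge$. Otherwise it is *wrong*. The play returns to the hub through a state of priority $2$ after a right verdict, and through a state of priority $1$ after a wrong one.

For a faithful strategy, consider the probabilities of having memory $1$, $2$ or $3$ without having stopped. Before the first block they are $(1-s,s,0)$. A block with exponent $n$ multiplies the first two by
$$L_n=\mu_1\nu_1^n\qquad\text{and}\qquad R_n=s\,\mu_2\nu_2^n+(1-s)\,\mu_3\nu_3^n,\tag{2}$$
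respectively, and leaves the third at zero.

**Lemma 10.** *If $\theta$ is not faithful, then from every memory state some audit catches it with positive probability.*

*Proof.* Suppose that no audit can catch it from memory $m$. Let $M_i$ be the nonempty set of memory states that can follow $m$ at $set_i$. Every state of $M_i$ announces $i$ with probability one. So the $k$ sets $M_i$ are disjoint, and hence are singletons that exhaust $M$. Rename the state in $M_i$ as $i$. The audit $set_i,o,ask$ now shows that $o$ behaves as intended from memory $i$. ∎

### $\mathrm{WIN}_P$ and $\mathrm{WIN}_F$ are undecidable.

**Theorem 11.** *If the system is satisfiable, the game is in $\mathrm{WIN}_P$. Otherwise it is in $\mathrm{WIN}_F$.*

*Proof.* Given a solution, let $P$ play faithfully with these values and $s=1/2$. The opening ends almost surely, and $P$ is never caught. By (1) and (2), every verdict is wrong with probability at least $1/2$, conditional on everything $F$ has seen before it. So, almost surely, there are either finitely many verdicts or infinitely many wrong ones. The least recurring priority is then $3$ or $1$, and $F$ loses.

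Now suppose that there is no solution. Plays that stay in the opening are won by $F$. At the hub, $F$ draws from the following countable set of plans.

- For each audit: run it, and give up at the hub unless $P$ is caught.
- For each test and each $n$: proceed in stages $j=1,2,\dots$. In stage $j$, run the test with $j$ blocks of exponent $n$, repeating it until there is a verdict, but at most $2^{j^2}$ times. Give up at the hub unless a right verdict is obtained.

If $\theta$ is not faithful, Lemma 10 provides an audit plan that runs forever with positive probability.

Suppose that $\theta$ is faithful and can leave the opening. Then all variables are positive and $s_0=\min(s,1-s)>0$. The inequality $L_n\bowtie R_n$ fails for some test and some $n$. Indeed, for $s=1/2$ this is unsatisfiability, and for $s\ne1/2$ the anchors $h=s$ and $h=1-s$ cannot both hold.

A block of this test with exponent $n$ multiplies the weight of a right verdict by some $f$, and that of a wrong verdict by some $g$ with $0\le g<f$. Stage $j$ therefore fails with probability at most
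$$(1-s_0f^j)^{2^{j^2}}+(g/f)^j/s_0.$$
These bounds are summable. The stages are independent, because every test begins with $set_2$, and each succeeds with positive probability. So the plan runs forever with positive probability. Lemma 2 completes the proof. ∎

**Corollary 12.** *For every fixed $k\ge3$, $\mathrm{WIN}_F$ is undecidable for the priorities $\{1,2,3\}$, and $\mathrm{WIN}_P$ is undecidable for the priorities $\{0,1\}$.*

*Proof.* The first claim follows from Lemma 9 and Theorem 11. For the second, make the wrong-verdict state absorbing, and change priority $2$ to $0$ and priority $3$ to $1$. Given a solution, the same faithful strategy still wins almost surely. If there is no solution, then against every $\theta$, either the opening or one of the plans lasts forever with positive probability. Player $F$ wins these plays. ∎

*Proof of Theorem 1.* Priorities that are consecutive in $I$ and have equal parity can be merged. Without the pattern odd < even < odd, this turns $I$ into a subset of $\{0,1,2\}$. Without the pattern even < odd, it turns $I$ into a subset of $\{1,2\}$. Apply Corollaries 6, 8 and 12. ∎

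## 5 Lower bound on memory for the full-information player

The plans of Lemma 4 use unbounded counting. We show that this is unavoidable, so that a search over finite-state controllers would not decide $\mathrm{WIN}_F$ for $k=2$.

### The settling game.

Player $P$ has the actions $0$ and $1$. The states $w_0,w_1,c$ have public component $wait$ and priorities $3,2,3$. The states $r_0,r_1$ have public component $reset$ and priorities $2,1$.

The play starts at $r_0$, and both reset states lead to $w_0$. When $P$ plays $a$ at $w_0$ or $w_1$, player $F$ either *waits*, moving to $w_a$, or *calls*, moving to $c$. At $c$, action $a$ leads to $r_a$.

### Analysis of the settling game.

**Theorem 13.** *For every $k$, the settling game is in $\mathrm{WIN}_F$. One two-state opponent wins almost surely against every finite-state randomized strategy of $F$.*

*Proof.* Fix $\theta$ with least positive entry $\eta$, and consider the Markov chain of its memory at $wait$. From a given pair $(v,m)$, there are two cases.

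- Some path reaches $w_0$ or $w_1$ with the memory in a bottom component that can emit $1$. Follow this path and wait forever. Give up if the $j$-th wait for a $1$ exceeds $j+k$ steps.
- There is no such path. Move to a reset state. In stage $j$, wait $j+k$ steps and call. Give up if the call leads to $r_1$.

In either case, stage $j$ fails with conditional probability at most $(1-\eta^k)^{\lfloor(j+k)/k\rfloor}$. These bounds are summable and less than one. The plans form a countable set, so Lemma 2 applies.

For the second claim, let $P$ enter memory $1$ at $reset$. At $wait$, memory $1$ emits a fair bit and independently moves to memory $2$ with probability $1/2$. Memory $2$ emits $0$ and stays.

Together with a finite-state strategy of $F$, this gives a finite Markov chain. A bottom component without calls visits only $w_0$. A bottom component with a call contains a path from a reset state to $c$. The same actions can occur while the memory remains $1$, and can then be followed by action $1$. So the component contains $r_1$. In both cases $F$ loses. ∎

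## 6 Conclusion

We have located the decidability boundary for almost-sure winning when a limited-memory opponent can randomize. With one bit of memory, every parity objective can be handled. From three states on, synthesis remains decidable for the priorities $\{0,1,2\}$, including GR(1), but not for the conjunction of a Büchi and a co-Büchi objective. The exact complexity of the decidable cases remains open.

## A Proofs

Throughout, $\eta>0$ is a lower bound on the positive entries of $\theta$. The first lemma shows that, for $k=2$, jumps capture every way of becoming almost certain about the memory.

**Lemma 14.** *Let $k=2$ and let $X$ be closed. There is a constant $R$, depending on the arena, $\theta$ and $X$, with the following property. Let $w$ be an $X$-path from $(v,B)$ to $(v',M)$, let $m_0\in B$, and suppose that*
$$\theta_w(m_0,m)>R\sum_{i\in B}\theta_w(i,\bar m).$$
*Then $(v,B,m_0)$ reaches $(v',\{m\},m)$ in the progress graph.*

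*Proof.* Let $w=e_1\cdots e_L$ visit the states $v_0,\dots,v_L$. A *run* is a sequence $\rho_0,\dots,\rho_L$ of memory states with positive weight $\prod_i\theta_{e_i}(\rho_{i-1},\rho_i)$. It is *good* if it leads from $m_0$ to $m$, and *bad* if it leads from $B$ to $\bar m$. Let $\beta>0$ be the total weight of the bad runs, and $N_i$ the set of states that they occupy at time $i$.

For a good run $\rho$, let $t(\rho)$ be the least $t$ such that $\rho_i\notin N_i$ for all $i\ge t$. Choose a good run $\gamma$ minimizing this value, and put $t_0=t(\gamma)$. Then $N_i=\{\bar\gamma_i\}$ for all $i\ge t_0$. Every good run $\rho$ agrees with $\gamma$ from time $t(\rho)$ on.

For $i>t_0$ we have $\theta_{e_i}(\gamma_{i-1},\bar\gamma_i)=0$, since otherwise $\gamma_{i-1}\in N_{i-1}$. Thus $(v_i,\gamma_i)_{t_0\le i\le L}$ is a walk in the comparison graph. Let $W_t$ be the weight of its suffix from time $t$.

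We claim that the good runs with $t(\rho)=t$ have total weight at most $\beta W_t/\eta$. For $t=0$, the only such run is $\gamma$, of weight $\beta W_0$. For $t>0$ we have $\rho_{t-1}\in N_{t-1}$, so $\theta_{e_t}(\rho_{t-1},\bar\gamma_t)\ge\eta$. Replacing $\rho$ by $\bar\gamma$ from time $t$ on maps these runs injectively to bad runs, and multiplies their weights by at least $\eta/W_t$. This proves the claim.

If $t(\rho)=t>t_0$, then $\rho_{t-1}=\bar\gamma_{t-1}$, so the arc entering time $t$ is leaky. Hence
$$\frac{\theta_w(m_0,m)}{\beta}\le\frac1\eta\Big(W_{t_0}+\sum_{t\text{ leaky}}W_t\Big).\tag{3}$$

Put $N=2|V|$, and choose $\kappa\in(0,1)$ above all simple-cycle weights that are less than $1$. Suppose that the walk has no confirmable node. Decompose a suffix with $j$ leaky arcs into a simple path and simple cycles. The path has weight at most $\eta^{-N}$, every cycle has weight at most $1$, and every leaky cycle has weight at most $\kappa$. At least $j/N-1$ cycles are leaky, so the suffix has weight at most $\eta^{-N}\kappa^{j/N-1}$.

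The suffixes in the sum in (3) have different values of $j$. So (3) is at most
$$R=2\eta^{-N-1}\sum_{j\ge0}\kappa^{j/N-1},$$
contrary to the hypothesis.

Therefore some $(v_i,\gamma_i)$ with $i\ge t_0$ is confirmable. Follow $\gamma$ to time $i$, jump, and continue along $\gamma$. Since $\{\gamma_{j-1}\}\cdot e_j=\{\gamma_j\}$ for $j>i$, this ends at $(v',\{m\},m)$. ∎

### Proof of Lemma 3.

Let $\Omega$ be the set of plays in which all priorities are at least $d$ and $d$ occurs infinitely often. Every suffix of a play in $\Omega$ is in $\Omega$. With $\sigma$ ranging over the strategies inside $U$, define
$$X=\Big\{(v,B)\ \Big|\ v\in U,\ \sup_\sigma\min_{m\in B}\Pr^{\sigma,\theta}_{v,m}(\Omega)=1\Big\}.$$
There are finitely many positions, so some $c\in(0,1)$ has the following property:

> (∗) If one strategy inside $U$ achieves $\Omega$ with probability greater than $1-c$ from $(v,m)$ for all $m\in B$, then $(v,B)\in X$.

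By hypothesis, for some time $t$, the suffix from $t$ lies in $\Omega$ with positive probability. Apply Lévy's zero–one law, conditioning on both the path and the memory states. Some finite history of length at least $t$ and of positive probability gives this event conditional probability greater than $1-c$. If it ends in $(v',m')$, then $(v',\{m'\})\in X$ by (∗). It remains to show that $X$ is a $d$-certificate.

*Closure.* The set $X$ is closed under nonempty subsets, and its priorities are at least $d$. Let $(v,B)\in X$, and let $\sigma$ miss $\Omega$ with probability at most $\varepsilon$ from every $m\in B$. Given an action $a$ that is possible from $B$, choose a response $b$ of probability at least $1/|\Sigma_F|$, and put $e=(v,a,b)$. From every memory in $B\cdot e$, the continuation misses $\Omega$ with probability at most $\varepsilon|\Sigma_F|/\eta$. For small $\varepsilon$, (∗) puts the new position in $X$.

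*Progress.* If no priority exceeds $d$, every state of $X$ has priority $d$, and we are done. Assume that $k\le2$, and fix a node $(v,B,m_0)$. Choose $0<\tau<\eta/2$, with $\eta/(2\tau)>R$ if $k=2$. Take $\sigma$ as above, with $\varepsilon$ so small that
$$\varepsilon+\varepsilon/c+2\varepsilon/(c\tau)<1.\tag{4}$$

For a path $h$ from $v$, let $S(h)$ be the set of memory states from which $\sigma_h$ achieves $\Omega$ with probability greater than $1-c$. Define sets $B_h$, starting from $B$, by
$$B_{he}=(B_h\cdot e)\cap S(he).$$
By (∗), every nonempty $B_h$ gives a position in $X$.

Say that the memory *escapes* when it first lies outside $B_h$. It then lies outside $S(h)$, so $\Omega$ is missed with conditional probability at least $c$. Hence, from each initial memory in $B$, an escape has probability at most $\varepsilon/c$.

Define row vectors $u_h$ and $u_h^+$, starting from the indicator vectors of $\{m_0\}$ and $B$, respectively. Along an edge $e$, multiply by $\theta_e$ and erase the entries outside $B_{he}$. Then $u_h\le u_h^+$, and $u_h^+$ has support $B_h$. Let $lost(h)$ be the mass erased from $u^+$ in the last step of $h$. Writing $\sigma(h)$ for the product of the response probabilities along $h$, the bound on escapes gives
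$$\sum_h\sigma(h)\,lost(h)\le2\varepsilon/c.$$

Call $h$ *costly* if $lost(h)>\tau\|u_h\|_1$. From $m_0$, the path $h$ occurs without an escape with probability $\sigma(h)\|u_h\|_1$. So the probability of reaching a costly path without an escape is at most $2\varepsilon/(c\tau)$. By (4), some path $h$ ends in priority $d$, has $u_h\ne0$, and has no costly prefix.

We turn $h$ into a path of the progress graph. Call a prefix $ge$ of $h$ a *cut* if $lost(ge)>0$. At a cut, $k=2$ and $B_{ge}$ is a singleton $\{m'\}$. Every $i\in B_g$ with $\theta_e(i,\bar m')>0$ satisfies
$$\eta\,u_g^+(i)\le lost(ge)\le\tau\|u_{ge}\|_1\le\tau\|u_g\|_1.\tag{5}$$
There is such an $i$, which we call $\bar m$. Since $2\tau<\eta$, (5) cannot hold for all $i\in B_g$. Thus $B_g=M$ and $\theta_e(m,\bar m')=0$. Also $\theta_e(m,m')>0$, since otherwise $\|u_{ge}\|_1\le u_g^+(\bar m)$, contradicting (5). Finally, (5) gives
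$$u_g(m)\ge\tfrac12\|u_g\|_1>R\,u_g^+(\bar m).\tag{6}$$

The part of $g$ after the previous cut, or all of $g$ if there is none, is an $X$-path. At its beginning, $u$ and $u^+$ are either the initial vectors or positive multiples of the same unit vector, with $u\le u^+$. So (6) implies the hypothesis of Lemma 14 for this part. The lemma leads to the node with set $\{m\}$ at the end of $g$. The step along $e$ then leads to the node with set $\{m'\}$.

By induction, we reach the node at the last cut, if there is one. The rest of $h$ is an $X$-path. Since $u_h\ne0$, ordinary steps along it lead to priority $d$. ∎

### Proof of Lemma 4.

There are countably many finite paths, and a plan can first follow such a path, giving up if $P$ deviates. So it suffices to start at a certified pair.

*Countably many classes.* Given $\theta$ and a $d$-certificate $X$ in $U$, record the following data:

- $X$, $d$, the support of $\theta$, and a rational value of $\eta$;
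- for each confirmable node $(v,m)$, a closed walk $z$ at this node that witnesses it;
- for each such $z$ that is not leaky, rationals $\alpha,\beta$ with $\theta_z(m,m)\ge\alpha>\beta\ge\theta_z(\bar m,\bar m)$.

There are countably many records. The *class* of a record consists of all strategies with this support that satisfy the recorded bounds, and for which every recorded leaky walk has weight at least $1$. For each starting position in $X$, we construct one plan that works for the whole class.

*Scripts.* For each node $(v,B,m)$, fix a path in the progress graph that contains at least one step and ends in priority $d$. Such a path exists because, by closure, every node has an outgoing step. Insert before each jump a power $z^n$ of its recorded walk. The exponents are chosen below. We call the result a *script*.

In an *attempt* at the script, $F$ follows its edges as long as $P$ cooperates, and updates its position, including at jumps. If $P$ deviates with an action that is possible from the current position, $F$ responds so as to stay in $X$, and the attempt ends. If the action is impossible, $F$ responds inside $U$ and gives up the plan.

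An *error* occurs when the actual memory leaves the current set. This can only happen at a jump. For an initial memory $i\in B$, let $err(i)$ be the probability of an error, and $hit(i)$ the probability of completing the script without one.

*Claim.* For every $\delta>0$, there are exponents and a number $\zeta>0$ such that, throughout the class,
$$hit(m)\ge\zeta\qquad\text{and}\qquad err(i)\le\delta\,(hit(i)+\zeta)\quad\text{for all }i\in B.\tag{7}$$

Choose the exponents from the last jump to the first. Consider a jump to memory $m'$, preceded by $z^n$. Let $u$ be the part of the script between the previous jump, or the start, and $z^n$. Let $L$ be the length of the script after the jump, which is already fixed. After a correct jump, the script is completed without error with probability at least $\eta^L$.

Put $g=\theta_z(m',m')$ and $\bar g=\theta_z(\bar m',\bar m')$. Recall that $\theta_z(m',\bar m')=0$. We bound the probability that the first error occurs at this jump.

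1. *The walk is leaky.* Since $g\ge\bar g$,
$$\theta_{z^n}(\bar m',m')=\sum_{j<n}\bar g^{\,j}\,\theta_z(\bar m',m')\,g^{n-1-j}\ge n\eta^{|z|}\bar g^{\,n}.$$
The probability is therefore at most $hit(i)/(n\eta^{|z|+L})$.

2. *The walk is not leaky, and there is an earlier jump.* Let $q$ be the probability of passing the previous jump without error. The probability is at most $q\beta^n$, while $hit(i)\ge q\eta^{|u|+L}\alpha^n$. So it is at most $hit(i)(\beta/\alpha)^n/\eta^{|u|+L}$.

3. *The walk is not leaky, and this is the first jump.* Put $\zeta=\eta^{|u|+L}\alpha^n$, so that $hit(m)\ge\zeta$. The probability is at most $\beta^n=\zeta(\beta/\alpha)^n/\eta^{|u|+L}$.

In each case, the factor multiplying $hit(i)$ or $\zeta$ tends to zero as $n$ grows, uniformly over the class. Make it at most $\delta$ divided by the number of jumps. If case 3 does not occur, let $\zeta$ be $\eta$ raised to the length of the script. This proves (7).

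*Combining the scripts.* Let $\zeta_*$ be the least $\zeta$ over all nodes. At position $(v,B)$, attempt the script of $(v,B,m)$ with probability $\zeta_*/(k\zeta_{v,B,m})$, for each $m\in B$. With the remaining probability, the attempt consists of one step inside $X$ and completes no script.

Whatever the actual memory in $B$, (7) shows that the probability $H$ of an error-free completion is at least $\zeta_*/k$. It also shows that the probability of an error is at most
$$\delta(H+\zeta_*)\le(k+1)\delta H.$$

A *stage* repeats attempts until a script is completed, and gives up after $N$ attempts without a completion. Sum the last inequality over the attempts. If the stage starts with the memory in the current set, the probability that it has an error or gives up is at most
$$(k+1)\delta+(1-\zeta_*/k)^N.$$

For stage $j=1,2,\dots$, choose $\delta$ and then $N$ so that this is at most $2^{-j-1}$. The resulting plan runs forever with probability at least $1/2$ against every member of the class. Whenever it runs forever, against any opponent, it stays in the states of $X$ and completes infinitely many scripts. The least recurring priority is then $d$, and $F$ wins. ∎
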